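# Robust Optimization of Nested Sums of Piecewise Linear Functions: The Reach and the Limits of Compact Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the worst-case sum of convex piecewise linear costs over a budgeted uncertainty set. Multi-item newsvendor and multiperiod inventory problems are both *nested*: their costs depend on partial sums over sets that are pairwise disjoint or ordered by inclusion. We prove three results. First, if the costs are nonnegative, a linear program of size polynomial in the input and in 1/ε bounds the worst-case cost of every decision within a factor 1+ε. This holds for nested problems and, more generally, for problems given with a decomposition of fixed width. Second, nested problems have no exact linear or semidefinite model of polynomial size in general. This is unconditional, and holds for an inventory problem with overtime costs and several demand sources per period. Third, every nested problem with continuous decisions can still be solved exactly in quasi-polynomial time, while polynomial time is impossible under the exponential time hypothesis.

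*Keywords:* robust optimization; budgeted uncertainty; extended formulations; semidefinite programming; inventory problem.

## 1. Introduction

Robust counterparts are attractive because they can often be written as small linear or conic programs. For sums of maxima this usually requires a conservative approximation. Two questions then arise: how precise can a small model be, and when can it be exact?

We consider

$$\min_{x\in\mathcal X}\ \Psi(x),\qquad \Psi(x):=\max_{\zeta\in\mathcal Z}\ \sum_{i=1}^N f_i(x,a_i^T\zeta),\tag{1}$$

where $\mathcal X$ is a rational polytope, $\mathcal Z=\{\zeta\in\mathbb R^m:\|\zeta\|_\infty\le1,\ \|\zeta\|_1\le\Gamma\}$, and

$$f_i(x,s)=\max_k\{\alpha_{ik}(x)s+\beta_{ik}(x)\}$$

with $\alpha_{ik},\beta_{ik}$ affine. We call (1) *nested* if $a_i^T\zeta=\sum_{j\in J_i}w_j\zeta_j$ for common weights $w_j$, and any two sets $J_i$ are disjoint or ordered by inclusion. Singletons give the multi-item newsvendor problem, and initial segments give the multiperiod inventory problem. General nested families describe, for example, several stocks sharing one budget, or costs charged at every level of a product hierarchy.

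Ardestani-Jaafari and Delage (2016) proposed a linear and a semidefinite model for (1). They proved exactness for singletons with integer $\Gamma$, for initial segments with $\Gamma=m$, and whenever $\Gamma=1$. Their inventory experiments show gaps at intermediate budgets. We determine how far such gaps can be closed.

1. **They can be made arbitrarily small.** For nonnegative costs and a given decomposition of fixed width, one linear program of polynomial size is within a factor $1+\varepsilon$ of $\Psi$ on all of $\mathcal X$ (Proposition 1). Nested problems have width at most one.

2. **No compact model removes them for all nested problems.** Adding a newsvendor-type cost on each period's total demand to the inventory problem rules out exact semidefinite models of polynomial size, when periods may have several demand sources. Under the exponential time hypothesis (ETH), it also rules out evaluating $\Psi$ in time $m^{o(\log m)}$ (Proposition 2).

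3. **The obstacle is not NP-hardness.** A dynamic program evaluates $\Psi$ in quasi-polynomial time for every nested problem, with arbitrary weights, cost rates and budget (Proposition 4). Nested problems are therefore not NP-hard unless all of NP is solvable in quasi-polynomial time. In contrast, with a separate cumulative budget for each period, evaluation is NP-hard even for a single item (Proposition 3).

Sections 2 and 3 give background and notation. Sections 4–6 present the three contributions, and §7 states what remains open. The longest proof is in the appendix.

## 2. Background and Prior Work

The set $\mathcal Z$ is due to Bertsimas and Sim (2004). Bertsimas and Thiele (2006) applied budgets to inventories and bounded each period's cost separately. Gorissen and den Hertog (2013) compare exact and approximate methods for sums of maxima. Exactness of affine rules under box and lattice structure was proved by Bertsimas et al. (2010) and Iancu et al. (2013). Rodrigues et al. (2021) relate affine rules to Lagrangian relaxation.

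The closest algorithmic work concerns cumulative sums. Bienstock and Özbay (2008) solve inventory problems by generating scenarios. Agra et al. (2016) give dynamic programs whose running time depends on the magnitude of the deviations, and derive an approximation scheme. Halman and Nannicini (2024) give approximation schemes for adjustable problems.

Proposition 1 uses two standard tools: trimming the states of a dynamic program (Woeginger 2000) and writing a dynamic program as a linear program (Martin et al. 1990). What we add is a trimming rule that depends neither on $x$ nor on the costs.

Our lower bounds transfer theorems of Lee et al. (2015) and Göös et al. (2018). The construction uses a half-product identity (cf. Badics and Boros 1998) and a forcing device from unbounded knapsack reductions (Lueker 1975).

Proposition 4 is in the spirit of Gusfield's (1980) bound for parametric shortest paths. That bound does not apply here, because each cost term shifts the parameter seen by the terms inside it. Our proof borrows the halving algorithm (Littlestone 1988), compression by majority vote (Freund 1995, Moran and Yehudayoff 2016), and round-by-round counting of sign patterns (Mulmuley 1999).

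## 3. Notation

We write $[k]=\{1,\dots,k\}$ and take logarithms in base 2. Let $n$ be $m$ plus the total number of affine pieces, and let $L$ be the encoding length of the instance.

Put $\varphi=\Gamma-\lfloor\Gamma\rfloor$. A *scenario* on $J\subseteq[m]$ is a vector in $\{0,\pm1,\pm\varphi\}^J$ with at most $\lfloor\Gamma\rfloor$ entries $\pm1$ and at most one fractional entry. These two counts are its *type*. Scenarios, extended by zeros, belong to $\mathcal Z$ and include all its vertices. By convexity, $\Psi(x)$ is attained at a scenario.

An *exact semidefinite model* of size $s$ is a linear matrix inequality of order $s$, possibly with linear equations and auxiliary variables, whose projection is $\{(x,\tau):x\in\mathcal X,\ \tau\ge\Psi(x)\}$. An *exact linear model* uses $s$ linear inequalities instead. The coefficients may depend on the instance in any way.

We will use the standard fact that

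$$p\text{ affine functions on }\mathbb R^q\text{ have at most }(2p+1)^q\text{ sign vectors in }\{-,0,+\}^p.\tag{2}$$

## 4. Linear Programming Approximation of Arbitrary Precision

**Definition 1.** A *decomposition* is a rooted binary tree with leaf set $[m]$, together with an assignment of each term $i$ to a node whose leaves contain the support of $a_i$. Let $J_v$ be the set of leaves below $v$, and let $O_v$ be the set of terms assigned to proper ancestors of $v$. The *width* is the largest rank of a matrix $(a_{ij})_{i\in O_v,\,j\in J_v}$.

A nested problem has width at most one: refine the inclusion tree of the sets $J_i$ to a binary tree. A supply chain whose period-$t$ terms depend on linear combinations of $d$ cumulative demands at time $t$ has width at most $d$: add the leaves in chronological order.

**Proposition 1.** *Suppose that $f_i(x,a_i^T\zeta)\ge0$ on $\mathcal X\times\mathcal Z$ for all $i$, and that a decomposition of width at most $d$ is given, with $d\ge1$. Let $1/\varepsilon$ be a positive integer. In time $(L/\varepsilon)^{O(d)}$ one can construct linear inequalities in $x$, $\tau$ and auxiliary variables such that, for every $x\in\mathcal X$, the least feasible $\tau$ lies in $[\Psi(x),(1+\varepsilon)\Psi(x)]$.*

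*Proof of Proposition 1.* Rescale the $a_i$ and $\alpha_{ik}$ so that all $a_{ij}$ and $\varphi a_{ij}$ are integers. Put $\eta=\varepsilon/(3Nm)$. For a scenario $\xi$ of type $r$ on $J_v$, define

$$\Delta_i^\pm(\xi)=M_{ivr}\mp a_i^T\xi,$$

where $M_{ivr}$ is the maximum of $a_i^T\xi$ over scenarios of type $r$ on $J_v$. These are integers between $0$ and $2^{O(L)}$.

Call two scenarios on $J_v$ *equivalent* if they have the same type and, for every $i\in O_v$, their values $\Delta_i^\pm$ compare in the same way with $0,1,1+\eta,(1+\eta)^2,\dots$. Corresponding values then agree within a factor $1+\eta$. For a fixed type, these values are affine functions of a vector in a space of dimension at most $d$. By (2), there are $(L/\varepsilon)^{O(d)}$ classes.

Build representatives from the leaves up. At a leaf, keep all scenarios. At a node $v$ with children $v',v''$, form every concatenation $(\xi',\xi'')$ of representatives that is a scenario, and keep one from each class. Let $\rho(\xi',\xi'')$ denote the one kept. Impose

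$$y_{v,\rho(\xi',\xi'')}\ \ge\ y_{v',\xi'}+y_{v'',\xi''}+\sum_{i\text{ assigned to }v}f_i\big(x,a_i^T(\xi',\xi'')\big).$$

At a leaf impose the same constraint without child variables. At the root impose $(1-\varepsilon/3)\tau\ge y_{\mathrm{root},\xi}$ for all representatives $\xi$. Each occurrence of $f_i$ is a maximum of affine functions of $x$, so one extra variable linearizes it.

Any scenario $\zeta$ can be passed up the tree by replacing each concatenation with its representative. Let $\tilde s_i(\zeta)$ be the argument at which term $i$ is then evaluated. For fixed $x$, the least feasible value of $(1-\varepsilon/3)\tau$ is

$$\tilde\Psi(x)=\max_\zeta\sum_if_i(x,\tilde s_i(\zeta)).$$

Put $s_i=a_i^T\zeta$ and $R_i=\max_{\zeta'\in\mathcal Z}a_i^T\zeta'$. The value $\Delta_i^\pm$ of a concatenation is the sum of the values of its parts, plus a nonnegative constant that depends only on their types. At the node of term $i$, the same holds for $R_i\mp a_i^T(\xi',\xi'')$. Replacement preserves types. By induction, $R_i\mp\tilde s_i$ and $R_i\mp s_i$ agree within a factor $(1+\eta)^m$.

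Thus each of $s_i,\tilde s_i$ is a convex combination of the other and one of $\pm R_i$. The weight on $\pm R_i$ is at most $1-(1+\eta)^{-m}\le m\eta$. Nonnegativity gives $0\le f_i(x,\cdot)\le\Psi(x)$ on $[-R_i,R_i]$, so convexity yields

$$|f_i(x,\tilde s_i)-f_i(x,s_i)|\le m\eta\,\Psi(x).$$

Summing over $i$ gives $|\tilde\Psi(x)-\Psi(x)|\le(\varepsilon/3)\Psi(x)$. Finally, $(1+\varepsilon/3)/(1-\varepsilon/3)\le1+\varepsilon$. □

**Remark 1.** The guarantee holds at every $x$, so it survives integrality constraints. With nonnegative cost rates, the inventory problem with fixed ordering costs of Ardestani-Jaafari and Delage therefore has a $(1+\varepsilon)$-optimal mixed-integer model of polynomial size, for every budget and with no additional binary variables.

## 5. Robust Multiperiod Inventory Problem with Overtime

Let period $t$ have its own set $\mathcal B_t$ of demand sources, with total demand $D_t=\sum_{j\in\mathcal B_t}(\bar w_j+\hat w_j\zeta_j)$. The decision $x=(u,z)$ consists of orders $u_t$ and regular handling capacities $z_t$. With $I_t=\sum_{t'\le t}(u_{t'}-D_{t'})$, the cost is

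$$\sum_t\Big\{\max(h_tI_t,-p_tI_t)+o_t(D_t-z_t)^+\Big\},\tag{3}$$

where $h_t,p_t,o_t\ge0$. This is a nested problem.

**Proposition 2.** *The following hold for the cost (3), even when $\Gamma$ is an integer and $\mathcal X$ is a box.*

1. *There is no polynomial $P$ such that every instance has an exact semidefinite model of size $P(L)$.*
2. *For an infinite family with $L=m^{O(1)}$, every exact linear model has size $m^{\Omega(\log m/\log\log m)}$.*
3. *Under ETH, $\Psi(x)$ cannot be evaluated in time $m^{o(\log m)}$ times a polynomial in the input length.*

### 5.1. A Family of Instances

Take integers $b_{il}$ for *stages* $i\in[K]$ and *options* $l\in[M]$, with $|b_{il}|\le B$ for a positive integer $B$. A *choice* $\mathbf l=(l_1,\dots,l_K)$ picks one option per stage and has incidence vector $\chi_{\mathbf l}\in\{0,1\}^{KM}$. It is *balanced* if $\sum_ib_{il_i}=0$.

**Lemma 1.** *In time polynomial in $M$, $2^K$ and $\log B$, one can construct an instance of (3) with $m\le M(K^2+1)2^K$, a constant $C$, and an affine map $e\mapsto x(e)$ such that*

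$$\Psi(x(e))=C+\max_{\mathbf l}\Big\{e^T\chi_{\mathbf l}-\tfrac12\Big(\sum_ib_{il_i}\Big)^2\Big\}\qquad\text{whenever }\|e\|_\infty\le\tfrac1{4K}.\tag{4}$$

*Proof of Lemma 1.* Put $m_i=K2^K+2^{i-1}$ and $\Gamma=\sum_im_i=K^22^K+2^K-1$.

We first show that $\sum_in_im_i=\Gamma$ has only one solution in nonnegative integers, namely $n_i=1$ for all $i$. The left side exceeds $\Gamma$ if $\sum n_i>K$, and is below $K^22^K$ if $\sum n_i<K$. Hence $\sum n_i=K$ and $\sum n_i2^{i-1}=2^K-1$. If some $n_i\ge2$, carrying would express $2^K-1$ as a sum of fewer than $K$ powers of two, which is impossible.

*The instance.* Sort each stage so that $b_{i1}\le\dots\le b_{iM}$. Put $b_{i,M+1}=B$ and $A=2KB$. The periods are the pairs $t=(i,l)$ in lexicographic order. Period $t$ has $m_i$ sources, each with $\bar w_j=\hat w_j=A_t/m_i$, where $A_t=A+b_{il}>0$. Set $h_t=0$ and $p_t=b_{i,l+1}-b_{il}$.

Choose the orders so that the nominal inventory equals $(i-\frac12)A$ throughout stage $i$. These orders are nonnegative. Define

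$$c_t=-\tfrac12AB-B(K+1-i)b_{il}+\tfrac12Ab_{il}+\tfrac12b_{il}^2,$$

$$G=4K^2MAB+\sum_t(|c_t|+1)+(KB)^2+1.$$

Set $o_t=2Gm_i^2/A_t$. Choose $z_t>0$, affine in $e_t$, so that the overtime cost is

$$2Gm_i\Big(\sum_{j\in\mathcal B_t}\zeta_j-m_i+\frac12+\frac{c_t+e_t}{2Gm_i}\Big)^+ .$$

Let $\mathcal X$ be a box containing these decisions.

*Its worst case.* Call a period *full* if all its sources have $\zeta_j=1$. In a scenario, the overtime cost is $Gm_i+c_t+e_t$ for a full period and zero for any other period. The total shortage cost is at most $(\sum_tp_t)(\sum_tA_t)\le4K^2MAB$.

If the full periods contain fewer than $\Gamma$ sources, the total cost is therefore at most $G\Gamma-(KB)^2-1$. Otherwise each stage has exactly one full period $(i,l_i)$, and all other perturbations vanish.

In the latter case write $b_i=b_{il_i}$ and $P_i=b_1+\dots+b_i$, with $P_0=0$, so that $|P_i|\le A/2$. In stage $i$, the inventory is $A/2-P_{i-1}\ge0$ before period $(i,l_i)$, and $-A/2-P_i\le0$ from that period on. The shortage cost is thus

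$$\sum_i(B-b_i)(A/2+P_i)=-\sum_ic_{(i,l_i)}-\tfrac12P_K^2,$$

where we used $\sum_ib_iP_i=\frac12P_K^2+\frac12\sum_ib_i^2$. The total cost is $G\Gamma+e^T\chi_{\mathbf l}-\frac12P_K^2$, which exceeds $G\Gamma-(KB)^2-1$. This proves (4) with $C=G\Gamma$. □

### 5.2. Lower Bounds for Exact Models and Algorithms

The *psd rank* of a nonnegative matrix is the least $s$ such that its entries can be written as $\operatorname{tr}(F_iG_j)$ with $s\times s$ positive semidefinite matrices. Requiring diagonal matrices gives the *nonnegative rank*. We use four published results.

- **(F1)** Suppose a convex set has a semidefinite (respectively, linear) representation of size $s$. Then any matrix of slacks of valid linear inequalities at points of the set has psd (respectively, nonnegative) rank at most $s+1$ (Yannakakis 1991, Gouveia et al. 2013).
- **(F2)** There is a constant $c>0$ such that, for every odd $k\ge3$ and all sufficiently large $N_0$, the matrix with entries $(|S\cap Y|-k/2)^2-1/4$ has psd rank at least $N_0^{ck}$. Here $S$ ranges over the $k$-subsets and $Y$ over all subsets of $[N_0]$. This is the pattern-matrix theorem of Lee et al. (2015), applied with the degree bound of Grigoriev (2001).
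- **(F3)** There are bounded-degree graphs on $N_0$ vertices whose independent set polytopes have slack matrices of nonnegative rank $2^{\Omega(N_0/\log N_0)}$ (Göös et al. 2018).
- **(F4)** Under ETH, subset sum with $N_0$ integers of $O(N_0)$ bits cannot be solved in time $2^{o(N_0)}$. This follows from the sparsification lemma (Impagliazzo et al. 2001) and the usual reduction from 3-SAT.

*Proof of Proposition 2.* Suppose that a balanced choice exists and that the instance of Lemma 1 has an exact model of size $s$. Then the set

$$\mathcal E=\{(e,\tau):\|e\|_\infty\le1/(4K),\ \tau+C\ge\Psi(x(e))\}$$

has a representation of size $s+2KM$. In (4), unbalanced choices score at most $-1/4$ and balanced ones at least $-1/4$. Hence $\mathcal E$ is defined by the bounds on $e$ and the inequalities $\tau\ge e^T\chi_{\mathbf l}$ for balanced $\mathbf l$.

Let $g(\chi)=\mu-e^T\chi$ be nonnegative on all balanced choices. For small $\delta>0$, the point $(\delta e,\delta\mu)$ lies in $\mathcal E$ and has slacks $\delta g(\chi_{\mathbf l})$. Consider the matrix with entries $g(\chi_{\mathbf l})$, indexed by finitely many such functions and by the balanced choices. By (F1), its psd or nonnegative rank, according to the kind of model, satisfies

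$$\text{rank}\le s+2KM+1.\tag{5}$$

*Part 1.* Fix an odd $k\ge3$. Take one stage for each pair $i<j$ in $[k]$. Its options are the pairs $u<v$ in $[N_0]$, read as proposing $u$ for position $i$ and $v$ for position $j$.

Agreement of all proposals is expressed by fewer than $k^2$ equations, each setting a difference of two elements of $[N_0]$ to zero. Multiply them by distinct powers of $N_0$ and add. Every difference has absolute value below $N_0$, so the sum vanishes only if all differences do. This defines numbers $b_{il}$ whose balanced choices are the $k$-subsets $S$ of $[N_0]$. The incidence vector records the pairs in $S$.

The number of pairs of $S$ inside $Y$ is linear in this vector. So is $|S\cap Y|$, since summing $|\{u,v\}\cap Y|$ over the pairs gives $(k-1)|S\cap Y|$. Hence the entries in (F2) are affine in the incidence vector, and (5) gives $s+2KM+1\ge N_0^{ck}$.

For fixed $k$ we have $KM=O(N_0^2)$, $m=O(N_0^2)$ and $L=O(N_0^7)$. Since $k$ is arbitrary, no polynomial in $L$ bounds $s$.

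*Parts 2 and 3.* Given a subset sum instance with $N_0$ numbers, pad it with zeros and divide it into $K=\lceil\sqrt{N_0}\rceil$ groups of $K$ numbers. The options of a stage are the subsets of its group, and $b_{il}$ is the sum of the subset. Subtract the target from every option of the first stage. Balanced choices are then the solutions, and $m=2^{O(\sqrt{N_0})}$.

By (4), $\Psi(x(0))=C$ exactly when a solution exists. Part 3 follows from (F4).

The independent sets of a graph are the binary solutions of $y_u+y_v+y_{uv}=1$, with one equation and one slack variable $y_{uv}$ per edge. Combine these equations using powers of 4. For the graphs of (F3), this gives a subset sum instance with $O(N_0)$ numbers of $O(N_0)$ bits. The variables $y_u$ are linear in $\chi_{\mathbf l}$, so (5) gives $s\ge2^{\Omega(N_0/\log N_0)}$. This is part 2. □

### 5.3. One Budget per Period

Bertsimas and Thiele (2006) impose $\sum_{j\le t}|\zeta_j|\le\Gamma_t$ for every $t$. These budgets can force a choice without the help of overtime costs.

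**Proposition 3.** *With these budgets, $\|\zeta\|_\infty\le1$ and time-varying cost rates, computing the worst-case cost of an order plan is NP-hard, even with one source per period and no overtime.*

*Proof of Proposition 3.* Encode subset sum with one stage per number and $M=2$. Keep $A_t,p_t,c_t,G$ and the nominal inventories of Lemma 1. Remove overtime, and give period $t$ a single source with deviation $A_t$.

After each period $t$, insert a period without deviation. Give it a nominal inventory so high or so low that the sign of the inventory is certain. Its cost can then be made $\mu_t\sum_{j\le t}A_j\zeta_j$ plus a constant, for any $\mu_t$. Every nominal inventory path is attainable with nonnegative orders if the nominal demands are large enough.

Choose the $\mu_t$ so that the inserted periods contribute, up to a constant,

$$\sum_{t=(i,l)}\big(G(K+1-i)+c_t\big)\zeta_t .$$

Let the budget be $i$ throughout stage $i$. Within each orthant the constraints form an interval matrix, so all vertices are integral.

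The coefficient of $G$ is the sum of the $K$ stagewise partial sums of the $\zeta_{(i,l)}$. It is at most $K(K+1)/2$, with equality exactly when each stage has one such entry equal to 1 and all other entries are zero. The estimates of Lemma 1 now show that the worst-case cost is a known constant minus $\min_{\mathbf l}\frac12(\sum_ib_{il_i})^2$. □

## 6. Exact Solution of Nested Problems

**Proposition 4.** *For every nested problem, one can evaluate $\Psi$ and solve (1) exactly in time $n^{O(\log^5n)}$ times a polynomial in the input length. For the cost (3), the exponent is $O(\log^3n)$.*

For fixed $x$, we represent the adversary's problem by a rooted tree with three kinds of nodes.

- A *leaf* has a finite menu of triples $(a,c,r)$, where $r$ is a nonnegative integer called the *resource*.
- A *sum node* has two children.
- A *cost node* has one child and pieces $(\alpha_k,\beta_k)$ with strictly increasing slopes $\alpha_k$.

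A *selection* at $v$ picks a menu entry at every leaf and a piece at every cost node in the subtree of $v$. Its triple is computed upward. Sum nodes add triples, and piece $k$ maps $(a,c,r)$ to $(a,c+\alpha_ka+\beta_k,r)$. The *value* of the selection at *price* $\sigma$ is $a\sigma+c$.

Let $U_v(\sigma,r)$ be the largest value of a selection at $v$ with resource $r$. For attainable $r$, it is convex and piecewise linear in $\sigma$. At sum and cost nodes, respectively,

$$U_v(\sigma,r)=\max_{r'+r''=r}\{U_{v'}(\sigma,r')+U_{v''}(\sigma,r'')\},\qquad U_v(\sigma,r)=\max_k\{U_{v'}(\sigma+\alpha_k,r)+\beta_k\}.\tag{6}$$

The difficulty is that every step of (6) could multiply the number of pieces.

Define the *order* (Strahler number) of a node as follows. Leaves have order zero. Any other node has the largest order of its children, plus one if it has two children of equal order. A node of order $H$ has at least $2^H$ leaves below it.

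Let $\nu\ge2$ exceed the number of nodes, the total number of menu entries and pieces, and the resource of every selection.

**Proposition 5.** *If the root has order $H$, every function $U_v(\cdot,r)$ has at most $\nu^{O((H+1)^2\log^3\nu)}$ pieces.*

The proof is in the appendix and has two steps. First, the way an optimal selection divides its resource along many paths can be predicted from $O(\log^2\nu)$ real numbers. Second, once those numbers are fixed, descending a path is an injective map on pairs $(\sigma,r)$. Its breakpoints therefore add instead of multiplying.

*Proof of Proposition 4.* Refine the inclusion tree of the sets $J_i$ using sum nodes, and insert a cost node for each term. Among pieces of equal slope, keep the highest. Terms with $J_i=\emptyset$ are evaluated separately.

Give leaf $j$ the entries $(0,0,0)$ and $(\pm w_j,0,1)$, and also $(\pm\varphi w_j,0,m+1)$ if $\varphi>0$. The total resource determines the numbers of unit and fractional entries. Hence $\Psi(x)$ is the maximum of $U_{\mathrm{root}}(0,r)$ over the resources of scenarios.

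Here $\nu=O(n^2)$ and $H\le\log m$. For (3), adding sources and then periods one at a time gives $H\le2$.

Each piece of $U_v$ is the value of a selection, so it has polynomial encoding length. By Proposition 5, recursion (6) runs in the stated time. Backtracking gives a worst-case scenario and its active pieces. This is a separation oracle for the epigraph of $\Psi$, whose defining inequalities have polynomial encoding length. The ellipsoid method then solves (1) exactly with polynomially many calls (Grötschel et al. 1988). □

## 7. Conclusion

For nonnegative nested costs under one budget, compact linear programs achieve any prescribed relative precision. No compact linear or semidefinite model is exact for the whole class. Exact solution takes quasi-polynomial time and, under ETH, cannot take polynomial time.

Two questions remain. For the cost (3), the best exponent lies between $\log n$ and $\log^3n$, up to constant factors and assuming ETH. Our lower bounds also need either overtime costs with several sources per period, or several budgets. For the single-item problem with one budget and no overtime, Propositions 1 and 4 apply, but we do not know whether a polynomial algorithm or a compact exact model exists.

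## Appendix. Proof of Proposition 5

### A.1. Exposed Selections and Paths

It suffices to treat the root, since the argument applies to every subtree.

Perturb the constants $c$ in the menus and the constants $\beta_k$ slightly, so that distinct selections have distinct intercepts. This does not reduce the number of pieces. Indeed, at an interior point of an original piece, only selections of that slope remain optimal after a sufficiently small perturbation.

Call a root selection $X$ *exposed* if, at some price $\sigma^*$, it is the only best selection with its resource. Every piece now comes from an exposed selection, so we count these.

Fix an exposed $X$ and such a price. Let $X_v$ be its restriction to the subtree of $v$, and let $r_v$ be the resource of $X_v$. Let $\sigma_v$ be $\sigma^*$ plus the slopes selected at the proper ancestors of $v$. Then:

> **(E)** If the nodes of a set $J$ have disjoint subtrees, then $(X_v)_{v\in J}$ is the only tuple of selections that maximizes the sum of the values at prices $(\sigma_v)_{v\in J}$, among tuples with the same total resource.

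This holds because, with all other choices fixed, the root value equals that sum plus a constant.

At each sum node, declare a child of smallest order to be its *side child*. Removing the edges to side children partitions the tree into paths, each ending at a leaf. The order of a path is the order of its top node.

A side child has smaller order than its parent. Hence the tops of distinct paths of order $h$ have disjoint subtrees. Let $I_h$ be the set of side children attached to paths of order $h$. Its members have disjoint subtrees, and each is the top of a path of order less than $h$.

### A.2. Predicting the Side Selections

Fix $h$ and a linear ordering of $I=I_h$. Suppose each $i\in I$ has a nonempty ordered list $\mathcal L_i$ of selections. Let $\Lambda\ge\nu$ bound the total length of the lists. Put $s=\lceil4\log\nu\rceil$ and $\kappa=\lceil8\ln\nu\rceil+1$.

Given $J\subseteq I$ and prices for its members, consider each attainable total resource. Its *best tuple* is the lexicographically first tuple of maximum total value in $\prod_{j\in J}\mathcal L_j$ with that total. There are at most $\nu$ best tuples.

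A *sample* is a set $S\subseteq I$ with $|S|<s$, together with a stored entry of $\mathcal L_j$ for each $j\in S$. Given prices on $S$, it predicts an entry of $\mathcal L_i$ at price $\sigma$ as follows.

- If $i\in S$, return the stored entry.
- Otherwise form the best tuples on $S\cup\{i\}$, using price $\sigma$ for $i$. Keep those that agree with the stored entries at all $j\in S$ with $j<i$. Return their most frequent entry at $i$.

Ties and empty votes are resolved by list order.

A *key* consists of $\kappa$ samples, so there are at most $(\Lambda+1)^{\kappa s}$ keys. The prices of its sampled nodes form a vector $\lambda\in\mathbb R^q$, with $q\le\kappa s=O(\log^2\nu)$. Let $P_\lambda(i,\sigma)$ be the most frequent of its $\kappa$ predictions.

**Lemma 2.** *Let $X$ be exposed, with $X_i\in\mathcal L_i$ for all $i\in I$. Then some key and some $\lambda$ satisfy $P_\lambda(i,\sigma_i)=X_i$ for all $i\in I$.*

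*Proof of Lemma 2.* Always store the entries $X_j$ and use the prices $\sigma_j$.

Fix $J\subseteq I$. Go through $J$ in order, discarding at each $i$ the best tuples that disagree with $X_i$. If the sample $J\setminus\{i\}$ mispredicts $X_i$, at least half of the remaining tuples are discarded at $i$. By (E), the tuple $(X_j)_{j\in J}$ is a best tuple, and it is never discarded. So at most $\log\nu$ members of $J$ are mispredicted in this way.

Now draw $i_1,\dots,i_s$ independently from any distribution on $I$, and predict each from the set of the others. Repeated nodes are predicted correctly, so there are at most $\log\nu$ errors. By symmetry, the sample $\{i_1,\dots,i_{s-1}\}$ errs on $i_s$ with probability at most $1/4$.

The minimax theorem gives a distribution on samples that errs on each fixed $i$ with probability at most $1/4$. Draw $\kappa$ samples from it. By Hoeffding's inequality, at least half of them err on $i$ with probability at most $e^{-\kappa/8}<1/\nu$. A union bound over $I$ completes the proof. □

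**Lemma 3.** *For each key, $\mathbb R^q$ can be partitioned into $\Lambda^{O(\log^3\nu)}$ classes with the following property. On a class, each $P_\lambda(i,\cdot)$ is a step function with at most $\kappa\nu|\mathcal L_i|$ breakpoints. The breakpoints are affine in $\lambda$ and have a fixed strict order. The outputs at and between them do not depend on $\lambda$.*

*Proof of Lemma 3.* All predictions are determined by the signs of the differences between the values of two tuples on a set $S\cup\{i\}$. There are at most $\kappa\nu\Lambda^{2s}$ such differences. Each is either an affine function of $\lambda$ alone, or a nonzero multiple of $\sigma-\tau(\lambda)$ with $\tau$ affine.

Fix the signs of the functions of the first kind, and of all differences between the functions $\tau$. By (2), this gives $\Lambda^{O(sq)}$ classes. On a class, the distinct points $\tau(\lambda)$ have a fixed order, and all predictions at and between them are fixed. For each $i$, delete the points at which $P_\lambda(i,\cdot)$ is locally constant.

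To count the remaining points, fix $\lambda$, a sample and a total resource. The best total value is an upper envelope of lines in $\sigma$ with at most $|\mathcal L_i|$ different slopes. The best tuple is constant on the interior of each piece. Summing over the samples and the totals gives the bound. □

### A.3. Injective Shifts

Consider $\mathbb R\times\mathbb Z_\nu$, a union of $\nu$ lines. A finite set of *breakpoints* divides it into *atoms*: the breakpoints themselves and the remaining open intervals.

A *shift* is an injective map of this space into itself, with a label attached to each atom. On each atom it has the form $(\sigma,r)\mapsto(\sigma+b,r')$, for constants $b$ and $r'$.

A family of shifts indexed by $\lambda\in\mathcal C$ is *uniform* if the breakpoints on each line are affine in $\lambda$ with a fixed strict order, and the constants and label of each atom do not depend on $\lambda$. Labels are concatenated under composition.

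**Lemma 4.** *Let $\pi_\lambda$ and $\pi'_\lambda$ be uniform on $\mathcal C$, with $E$ and $E'$ breakpoints. The signs of at most $EE'(2E+\nu)$ affine functions partition $\mathcal C$ into classes on which $\pi'_\lambda\circ\pi_\lambda$ is uniform with at most $E+E'$ breakpoints.*

*Proof of Lemma 4.* Take as breakpoints those of $\pi_\lambda$ and the preimages of those of $\pi'_\lambda$. By injectivity there are at most $E+E'$.

Fix the sign of $\tau(\lambda)+b-\tau'(\lambda)$ for every breakpoint $\tau$ of $\pi$, each of its at most $2E+\nu$ translations $b$, and every breakpoint $\tau'$ of $\pi'$. These signs determine how the image of each atom of $\pi$ meets the atoms of $\pi'$. They therefore determine which preimages $\tau'(\lambda)-b$ occur, their order, and the constants and label of every new atom. □

### A.4. Induction on the Order

A *catalog of level $h$* gives a nonempty list of selections for the top of each path of order less than $h$. It *covers* $X$ if every list contains the corresponding restriction of $X$. The empty catalog of level zero covers every exposed selection.

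Take a catalog of level $h$ with total length at most $\Lambda$, where $\Lambda\ge\nu$. We will extend it in $\Lambda^{O(\log^3\nu)}$ ways to level $h+1$. Each extension will have length $\nu^{O(1)}\Lambda$, and every exposed selection covered before will be covered by some extension.

Fix a key and a class from Lemma 3. To each node $v$ on a path of order $h$, attach a uniform family of shifts.

- **Sum node with side child $i$.** The label is $P_\lambda(i,\sigma)$. Keep $\sigma$, and subtract the resource of the label from $r$ modulo $\nu$. This is injective because, for each $\sigma$, it permutes $\mathbb Z_\nu$.
- **Cost node.** The label is the largest maximizer $k(\sigma,r)$ in (6), or 1 if $r$ is unattainable. Map $(\sigma,r)$ to $(\sigma+\alpha_{k(\sigma,r)},r)$. For $k<k'$, convexity makes $U_{v'}(\sigma+\alpha_{k'},r)-U_{v'}(\sigma+\alpha_k,r)$ nondecreasing in $\sigma$. Thus $k(\cdot,r)$ is nondecreasing, and the map is strictly increasing on each line.
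- **Leaf.** Use the identity map. The label is the first best menu entry with resource $r$ at price $\sigma$, or a fixed entry if none has that resource.

The last two kinds do not depend on $\lambda$. Altogether these shifts have at most $E=\kappa\nu^2\Lambda+\nu^2$ breakpoints.

On all paths of order $h$ simultaneously, compose adjacent shifts in pairs, applying the upper one first. After $\lceil\log\nu\rceil$ rounds, each path has a single shift. By Lemma 4, the total number of breakpoints never exceeds $E$.

In one round, each current class is refined by at most $\nu E^2(2E+\nu)$ affine functions. By (2), it splits into $\Lambda^{O(q)}$ classes. Counting the keys, the initial classes and all rounds gives $\Lambda^{O(\log^3\nu)}$ final classes.

Fix a final class. The label of an atom of a path's shift specifies a selection at every side child, a piece at every cost node, and an entry at the leaf. It is therefore a selection at the top of the path. Use these labels as the new lists. They add at most $2E+\nu^2$ entries.

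Let $X$ be an exposed selection covered by the old catalog. Take the key and the vector $\lambda$ of Lemma 2, and the final class containing $\lambda$. Start at $(\sigma_v,r_v)$, where $v$ is the top of a path of order $h$. Each step outputs the choice made by $X$ and moves to the price and resource of $X$ at the next node. This follows from Lemma 2 at sum nodes, and from (E) at cost nodes and at the leaf. Hence $X_v$ belongs to the new list, and the extension covers $X$.

Starting from the bound $\Lambda=\nu$, the catalogs of level $h$ have length $\nu^{O(h+1)}$. After $H+1$ steps there are $\nu^{O((H+1)^2\log^3\nu)}$ catalogs, and every exposed selection appears in the root list of one of them. This proves Proposition 5. □
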